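# On constant local gains in networked estimation: Two-way topologies and sensor placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the networked Kalman-type estimator (NKE) for a linear discrete-time system. Once per time-step, each agent averages its neighbors' estimates with scalar weights and corrects the average with a constant local gain. Observability of the distributed system guarantees only a gain that couples all the agents. The known general designs avoid this difficulty by adding internal states or by weighting different modes differently.

We show that neither device is needed under three assumptions: the network is connected with two-way links; every agent has access to a measurement of some nonzero mode; and the eigenvalues to be moved have one Jordan block each, no two of them being opposite. *Firstly*, under these assumptions the weights and local gains can be designed to beat every decay rate that a centralized observer can beat, however unstable the system and however sparse the network. The design uses high gains. *Secondly*, the spectral assumption holds generically for every system structure whose cyclic components each contain an odd cycle, for example a self-loop. *Finally*, the assumption on the measurements cannot be dropped. On a line of $N$ agents with sensors only at its ends, we give an observable distributed system that no weights and constant gains stabilize once its eigenvalues exceed $1+O(\log N/N)$. On such a line, sensors that are redundant for detectability can remove this limit.

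## I. Introduction

In networked estimation, each of several agents measures part of a dynamical system and must estimate all of it by talking to its neighbors. When communication is costly, the agents can afford only one exchange per time-step of the system. The simplest estimator of this kind takes a weighted average of the neighboring estimates, propagates it through the dynamics, and adds a local innovation. It appears, with small variations, in diffusion Kalman filtering [2] and as the NKE of [1], [3].

The existing guarantees for single time-scale estimation fall into two groups. The first keeps the estimator simple and limits the instability of the system. This leads to the *network tracking capacity*, a bound on the norm of the system matrix that depends on the network and the sensors [3]–[5]. The second handles arbitrary instability by enlarging the estimator. Park and Martins [6] keep scalar weights but add internal states, as do Wang and Morse [7] in continuous time. Mitra and Sundaram [8] need no extra states, but route different parts of the state with different weights. Recent work describes a trade-off among time-scale, augmentation and topology [9], or obtains non-augmented observers from mode-dependent coupling gains, subject to spectral inequalities [10].

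Doostmohammadian and Khan [1] took another route. They gave graph conditions for generic observability of the distributed pair $(W\otimes A,D_C)$, and then searched for a block-diagonal gain by iterated linear matrix inequalities. This procedure remains in use [11]. However, observability does not show that the gain being sought exists. Its existence is a structured static output feedback problem, and even the unstructured problem is NP-hard in general [12].

The question behind this line of work is therefore whether the unmodified NKE can track an arbitrarily unstable system over a given sparse network. Our main result, Theorem 1, answers it for connected two-way networks in which every agent has access to a measurement of a nonzero mode. If the unstable eigenvalues of $A^2$ have geometric multiplicity one, then suitable weights and constant local gains exist *if and only if* the system is centrally detectable. The same holds for any prescribed decay rate. Corollary 1 gives a generic version with no condition on the structural rank ($S$-rank). Theorem 2 shows that the conclusion can fail when some agents have no measurement, although $(W\otimes A,D_C)$ is observable.

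Compared with [6], [8], we use a more restricted estimator, and we pay for it with the three assumptions above. Our result is consistent with the capacity in [4], which asks for a contraction in norm at each step. The construction lets a single set of scalar weights carry signals in two opposite directions. It borrows three classical ideas: signaling between local stations [13], cancelling a delay with a finite-memory predictor [14], and working near a degenerate high-gain compensator [15].

The rest of the paper is organized as follows. Section II collects preliminaries and Section III formulates the problem. Section IV states the assumptions and classifies the agents. Section V contains the design and the main result, and Section VI studies agents without measurements. Section VII gives an example and Section VIII concludes.

## II. Background and Preliminaries

The system and its $N$ agents are described by
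$$\mathbf x_{k+1}=A\mathbf x_k+\mathbf v_k,\qquad \mathbf y^i_k=C_i\mathbf x_k+\mathbf r^i_k,$$
where $A\in\mathbb R^{n\times n}$ and the noises have bounded second moments. An agent without a sensor has $C_i=0$. The matrix $C$ stacks all the $C_i$, and $\rho(\cdot)$ denotes the spectral radius.

### A. Centralized estimator

For $r>0$, call $(A,C)$ *$r$-detectable* if $Cv\ne0$ for every eigenvector $v$ of $A$ whose eigenvalue has modulus at least $r$. This is exactly the condition for a centralized observer to have an error matrix of spectral radius below $r$.

Throughout, $z$ is the delay variable, and
$$s=z^2,\qquad B=A^2,\qquad R=(I-sB)^{-1}.$$
Rational functions are read as power series, and their limits are taken coefficientwise. For $B$-invariant subspaces $U\subseteq V$, put $\chi_{V/U}(s)=\det(I-sB|_{V/U})$ and $\chi_V=\chi_{V/\{0\}}$.

**Lemma 1.** Let $B$ be invertible, let $V$ be $B$-invariant, and let $U$ be the unobservable subspace of $(B|_V,c)$ for a row vector $c$. As $x$ ranges over $V$, the function $cRx$ ranges over all $\nu/\chi_{V/U}$ with $\nu$ a real polynomial of degree less than $\dim V/U$.

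*Proof.* Cramer's rule on $V/U$ shows that $cRx$ has this form. The map $x\mapsto cRx$ has kernel $U$, so the dimensions agree. ∎

### B. Graph notations

The communication network is $G_W$, and $\mathcal D_i$ consists of agent $i$ and its neighbors. A set of agents is *dominating* if it meets every $\mathcal D_i$. The system digraph $G_A$ has an edge $x_j\to x_i$ when $a_{ij}\neq0$. A strongly connected component (SCC) of $G_A$ is *cyclic* if it contains a cycle, and a self-loop counts as a cycle of length one.

### C. Structured systems theory

In a structured pair $(A,C)$, each entry is either zero or an independent parameter. A property is *generic* if it holds for all parameter values outside a proper algebraic set.

## III. Problem formulation

Let $H_i$ stack the output matrices available to agent $i$, and let $\bar{\mathbf y}^i_k$ stack the corresponding measurements. With output fusion these are the $C_j$, $j\in\mathcal D_i$. Without it, $H_i=C_i$. The NKE of [1] with constant gains is
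$$
\hat{\mathbf x}^i_{k|k-1}=\sum_{j\in\mathcal D_i}w_{ij}A\hat{\mathbf x}^j_{k-1|k-1},\qquad
\hat{\mathbf x}^i_{k|k}=\hat{\mathbf x}^i_{k|k-1}+K^iH_i^T\big(\bar{\mathbf y}^i_k-H_i\hat{\mathbf x}^i_{k|k-1}\big),
$$
where $W=\{w_{ij}\}$ is row-stochastic and supported on $G_W$ and the diagonal. Put $K=\mathrm{blockdiag}[K^i]$ and $D_C=\mathrm{blockdiag}[H_i^TH_i]$. Up to noise, the stacked error evolves under
$$\widehat A=(I-KD_C)(W\otimes A).$$

The problem is to choose $W$ and the $K^i$ so that $\rho(\widehat A)<r$. For $r=1$ this gives bounded mean-square error at every agent. The requirement says that $\det(I-z\widehat A)$ has no zero in $|z|\le1/r$, which is an open condition on the coefficients of this polynomial.

Rank-one corrections will suffice. If $c_i$ lies in the row space of $H_i$ and $g_i\in\mathbb R^n$, then some $K^i$ satisfies $K^iH_i^TH_i=-g_ic_i$.

**Proposition 1.** For such gains,
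$$
\det(I-z\widehat A)=\det(I-zW\otimes A)\,\det(I-L),\qquad
L_{ji}=\sum_{t\ge1}(W^t)_{ji}\,c_jA^tg_i\,z^t. \tag{1}
$$

*Proof.* Write $\mathcal A=W\otimes A$, $\mathcal G=\mathrm{blockdiag}[g_i]$ and $\mathcal C=\mathrm{blockdiag}[c_i]$. Then $\widehat A=\mathcal A+\mathcal G\mathcal C\mathcal A$. Factor out $I-z\mathcal A$ and use $\det(I-PQ)=\det(I-QP)$. ∎

## IV. Our approach

### A. Assumptions

Fix $r>0$. The main theorem uses the following assumptions.

1. Every link of $G_W$ is two-way, and $G_W$ is connected.
2. $H_iA^n\neq0$ for every agent $i$.
3. Every eigenvalue of $A^2$ of modulus at least $r^2$ has geometric multiplicity one.

Assumption 2 is far weaker than local observability, since the mode an agent sees may be stable and may be seen by everyone else. With output fusion, it says that the agents with $C_jA^n\ne0$ form a dominating set. Assumption 3 says that the eigenvalues of $A$ of modulus at least $r$ have one Jordan block each, and that no two of them are opposite.

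Let $E$ be the real spectral subspace of $A$ for these eigenvalues. By Assumption 3, $B|_E$ is cyclic. Since $A|_E$ commutes with it, $A|_E$ is a polynomial in $B|_E$. Hence $A$ and $B$ have the same invariant subspaces in $E$. On every invariant subquotient of $E$ they have the same eigendirections, and there are finitely many.

### B. State and agent classification

We first discard the states and agents that play no role.

**Lemma 2.** Let Assumptions 1–3 hold and let $(A,C)$ be $r$-detectable. To obtain $\rho(\widehat A)<r$ with positive weights on all links and self-loops, it suffices to treat the following case, with zero weights allowed:

- $A$ is invertible, and each agent uses a single row $c_i\neq0$;
- the network is a tree with at least two agents;
- $(B|_E,\{c_i\})$ is observable, but ceases to be so when any leaf is removed.

*Proof.* Zero weights can be made positive afterwards, by continuity.

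Choose all $g_i$ in $V=\operatorname{range}A^n$. Then $\mathbb R^N\otimes V$ is $\widehat A$-invariant, and the map induced on the quotient is nilpotent. We may thus restrict to $V$, where $A$ is invertible and, by Assumption 2, every $H_i$ is nonzero.

Take $c_i\ne0$ in the row space of $H_i$ that is nonzero on each eigendirection of $A|_E$ on which $H_i$ is nonzero. By the PBH test, $(B|_E,\{c_i\})$ is observable. Choose a minimal nonempty connected set of agents whose rows keep it observable, and a spanning tree of that set. Let every other agent use zero gain and copy a neighbor closer to the set. These agents contribute only zero eigenvalues.

If the set is a single agent, give it self-weight one. Its error matrix is $A+g\,cA$, and pole placement with $g\in E$ finishes the design. ∎

From now until the end of the proof of Theorem 1 we work in this reduced case. Fix a leaf $h$, let $d_i$ be the distance from $h$ to agent $i$, and put $d=\max_i d_i$. We classify the agents as follows.

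1. The *hub* is $h$.
2. Its *partner* $o$ is the unique agent at depth one.
3. A *terminal* is a leaf of depth at least two.
4. A *relay* is any other agent.

For each relay $i$, fix a terminal $\ell(i)$ among its descendants. For a terminal $i$, put $\ell(i)=i$. Each of the depths $2,\dots,d-1$ contains a relay. For $d_i\ge2$, write $q_i=c_iA^{d_i-1}$, which is nonzero.

**Definition 1 (Private subspace).** The private subspace $E_\ell$ of a leaf $\ell$ is the unobservable subspace of $(B|_E,\{c_i\}_{i\ne\ell})$.

By Lemma 2, $E_\ell\neq\{0\}$ and $(B|_{E_\ell},c_\ell)$ is observable. The subspace $E_\ell$ is invariant under $A$ and $A^{-1}$. Therefore any agent can inject a signal into $E_\ell$, and only $\ell$ will see it.

## V. Design of local estimator gain

We begin by showing that Assumption 3 is generic for a large class of structures. We then choose the weights, then the fixed part of the gains, and finally combine them.

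### A. Results on spectral genericity

**Lemma 3.** Suppose that every cyclic SCC of a structured matrix $A$ contains a cycle of odd length. Then the nonzero eigenvalues of $A^2$ are generically simple.

*Proof.* The polynomial $\det(I-zA)$ is the product of the polynomials $p_{\mathcal K}(z)=\det(I-zA_{\mathcal K})$ over the cyclic SCCs $\mathcal K$. Each $p_{\mathcal K}$ is irreducible as a polynomial in $z$ and the parameters. This goes back to [16], and we recall the argument.

The monomials of $p_{\mathcal K}$ correspond to the families of disjoint cycles in $\mathcal K$. In a factorization into two factors, each parameter occurs in only one of them. Both can be normalized to equal $1$ when the parameters vanish. Thus the monomials of $p_{\mathcal K}$ are exactly the products of one monomial from each factor. Every cycle then belongs to one factor, and cycles of different factors are disjoint. Any two cycles of an SCC are joined by a chain of intersecting cycles, so one factor equals $1$.

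Because of the odd cycles, the irreducible polynomials $p_{\mathcal K}(z)$ and $p_{\mathcal K}(-z)$ are pairwise distinct, and all have constant term $1$. Their product $\det(I-z^2A^2)$ therefore has no repeated factor. Its discriminant and leading coefficient in $z$ are nonzero polynomials in the parameters. ∎

### B. State fusion

For small $\epsilon>0$, define the weights as follows. The hub copies its partner, so $w_{ho}=1$. Every other agent gives weight $\epsilon$ to each child and the remaining weight to its parent.

Keep $g_h$ and $g_o$ independent of $\epsilon$. For $d_i\geq2$, take
$$
g_i=f_i+\epsilon^{1-d_i}\kappa_iA^{-d_i}b,\qquad b\in E_h,\quad\kappa_i\in\mathbb R, \tag{2}
$$
where $f_i\in E_{\ell(i)}$ for a relay and $f_i=0$ for a terminal. As $\epsilon\to0$, ordinary signals travel away from the hub. The amplified signals in $E_h$ travel towards it, unseen by the agents on the way.

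For a relay $i$ and a terminal $\ell$, define
$$
\theta_i=c_{\ell(i)}A^{d_{\ell(i)}-d_i}f_i,\qquad
\tilde q_i=q_i,\qquad
\tilde q_\ell=q_\ell+\sum_{\text{relays } i:\ \ell(i)=\ell}\theta_iq_i .
$$
The numbers $\theta_i$ can be assigned freely through the $f_i$.

**Lemma 4.** As $\epsilon\to0$, the polynomial $\det(I-z\widehat A)$ tends to $\Delta=\det(I-sB)\,\Gamma\,T$, where
$$
\Gamma=1-s\,c_oBRg_o,\qquad
X=R\Big(Ag_h+g_o\,\frac{c_oRAg_h}{\Gamma}\Big),
$$
$$
T=1-s\,c_hAX-(c_hRb)\sum_{i:\,d_i\ge2}\kappa_is^{d_i}\,\tilde q_iX. \tag{3}
$$

*Proof.* Let $W_0$ be the weight matrix at $\epsilon=0$. Its nonzero eigenvalues are $1$ and $-1$, so the first factor in (1) tends to $\det(I-sB)$. Regard $o$ as the parent of $h$. Then $(W_0^t)_{ji}=1$ if $t$ steps from child to parent lead from $j$ to $i$, and $(W_0^t)_{ji}=0$ otherwise.

This gives the limits of columns $h$ and $o$ of $L$:
$$
\begin{aligned}
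L_{hh}&=s\,c_hARAg_h, & L_{ho}&=z\,c_hARg_o,\\
L_{oh}&=z\,c_oRAg_h, & L_{oo}&=s\,c_oBRg_o,\\
L_{jh}&=z^{d_j}q_jRAg_h, & L_{jo}&=z^{d_j-1}q_jRg_o\qquad(d_j\ge2).
\end{aligned}
$$

Now consider a column $i$ with $d_i\ge2$. If $i$ is a relay, the term $f_i$ is seen only by $\ell=\ell(i)$, and it gives $L_{\ell i}\to\theta_iz^{d_\ell-d_i}$. The second term of (2) is seen only by $h$. A walk contributing to $(W^t)_{hi}$ uses at least $d_i-1$ weights equal to $\epsilon$. It uses exactly that many only if it alternates between $h$ and $o$ and then descends directly to $i$. Hence $\epsilon^{1-d_i}(W^t)_{hi}$ tends to $1$ when $t-d_i$ is even and nonnegative, and to $0$ otherwise. Consequently
$$L_{hi}\to\kappa_iz^{d_i}c_hRb .$$
All other entries of column $i$ vanish.

In the limiting determinant, eliminate $o$ by a Schur complement. This produces the factor $\Gamma$ and changes only column $h$. The entry $L_{hh}$ becomes $s\,c_hAX$, and $L_{jh}$ becomes $z^{d_j}q_jX$. In the digraph of the remaining matrix, the only possible cycles are the loop at $h$, the cycles $h\to i\to h$, and the cycles $h\to i\to\ell(i)\to h$. All of them contain $h$, so the remaining determinant is one minus the sum of their weights. This is (3). ∎

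### C. Output injection

Two kinds of signals will share the network. A weak signal collects the measurements and returns through the terminals. A strong *carrier* $\xi$, which the terminals cancel, returns through the relays. The relays thereby act as the taps of a delay line.

Let $U$ be the unobservable subspace of $(B,c_o)$, and put $F=U\cap E$. Then $E_h\subseteq F$, and the eigenvalues of $B$ on $U/F$ have modulus below $r^2$. Given numbers $\tau_i$ for the agents with $d_i\ge2$, define
$$
\sigma_\ell=\sum_{i:\ \ell(i)=\ell}\tau_iq_i\quad(\ell\text{ a terminal}),\qquad
\sigma=\sum_{\ell}\sigma_\ell B^{-d_\ell}.
$$

**Lemma 5.** There are nonzero reals $\tau_i$ and a vector $\xi\in\mathbb R^n$ such that:

- **(a)** the unobservable subspace of $(B|_F,\sigma)$ is $E_h$;
- **(b)** $c_oBR\xi=\nu/\chi_{\mathbb R^n/U}$, where the polynomial $\nu$ has $\nu(0)=1$ and no zero in $|s|\le r^{-2}$;
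- **(c)** $q_i\xi\neq0$ for every relay $i$;
- **(d)** $c_hA\xi=0$, and $\sigma_\ell\xi=0$ for every terminal $\ell$.

*Proof.* The rows $c_i$ with $d_i\ge2$ vanish on $E_h$, and $c_o$ vanishes on $F$. By the definition of $E_h$, these rows jointly observe $B$ on $F/E_h$. Let $v$ be an eigenvector on this quotient, with $Av=\lambda v$. Then $\sigma v$ is a linear form in the $\tau_i$ whose coefficients are the $c_iv$ times powers of $\lambda\ne0$. This form is nonzero. There are finitely many eigendirections, so almost every real choice of the $\tau_i$ gives (a).

Since $c_o\neq0$ and $B$ is invertible, Lemma 1 provides $\xi$ satisfying (b) with $\nu=1$. A small perturbation followed by a rescaling preserves (b) and achieves (c).

Finally, add to $\xi$ one vector from $E_h$ and one from each terminal's $E_\ell$. These are invisible to the partner and the relays, so (b) and (c) persist. Among the forms in (d), only $c_hA$ is nonzero on $E_h$, and only $\sigma_\ell$ is nonzero on $E_\ell$. The added vectors can therefore be chosen to give (d). ∎

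### D. Main result

**Theorem 1.** Let $r>0$, and let Assumptions 1–3 hold for the given system and network. The following are equivalent:

1. $(A,C)$ is $r$-detectable.
2. There are a stochastic $W$, positive on every link and self-loop, and constant local gains $K^i$ such that $\rho(\widehat A)<r$.

This holds with or without output fusion, Assumption 2 being read for the corresponding $H_i$.

*Proof.* *Necessity:* If $Av=\lambda v$ and $Cv=0$, then $\widehat A(\mathbf 1\otimes v)=\lambda(\mathbf 1\otimes v)$ for every design.

*Sufficiency:* Apply Lemma 2, and take $\tau_i$ and $\xi$ from Lemma 5. By Lemma 1, choose $b\in E_h$ with $c_hRb=-1/\chi_{E_h}$. For $\delta>0$, set
$$
g_o=(\delta I-B)\xi,\qquad
Ag_h=p+\delta x+\delta^{-1}B\xi,\qquad
\theta_i=\frac{\tau_i}{\tau_{\ell(i)}},\qquad
\kappa_\ell=\frac{\tau_\ell}{\delta},
$$
where $i$ runs over the relays and $\ell$ over the terminals. Thus $\kappa_\ell\tilde q_\ell=\sigma_\ell/\delta$. The vectors $p\in E_h$ and $x\in F$, and the relay gains $\kappa_i$, will be chosen independently of $\delta$.

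*Step 1: the carrier.* Put $\varphi=c_oBR\xi$. By (b), $c_oB\xi=1$, so
$$
\Gamma=c_oBR\big[(I-sB)-s(\delta I-B)\big]\xi=(1-\delta s)\varphi .
$$
Since $p,x\in U$, we have $c_oRAg_h=\varphi/\delta$. Substituting in the definition of $X$,
$$
X=R(p+\delta x)+\frac1\delta R\Big(B+\frac{\delta I-B}{1-\delta s}\Big)\xi
=R(p+\delta x)+\frac{\xi}{1-\delta s}.
$$
Every $q_i$ vanishes on $E_h$. Together with (d), this gives $\sigma_\ell X/\delta=\sigma_\ell Rx$ for each terminal. As $\delta\to0$, we also have $q_iX\to q_i\xi$ for each relay, and $c_hAX\to c_hARp$. Hence $T\to T_0$, where
$$
\chi_{E_h}T_0=\chi_{E_h}\,(1-s\,c_hARp)+\sum_{\text{relays}}\kappa_i(q_i\xi)s^{d_i}+\sum_{\text{terminals}}s^{d_\ell}\sigma_\ell Rx. \tag{4}
$$

*Step 2: the poles.* If $F=E_h$, take $x=0$. Otherwise, by (a) and Lemma 1, choose $x\in F$ with $\sigma Rx=1/\chi_{F/E_h}$. The identity
$$s^mR=B^{-m}R-\sum_{t=0}^{m-1}s^tB^{t-m}$$
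shows that, in both cases,
$$
P(s)=\frac1{\chi_{F/E_h}}-\sum_{\text{terminals}}s^{d_\ell}\sigma_\ell Rx
$$
is a polynomial of degree at most $d-1$, with $P(0)=1$. Write $P=1+P_1s+\dots+P_{d-1}s^{d-1}$, with $P_1=0$ if $d=1$.

*Step 3: the delay.* The pair $(B|_{E_h},c_hA)$ is observable and $\dim E_h\ge1$. By Lemma 1, we can choose $p\in E_h$ with
$$\chi_{E_h}(1-s\,c_hARp)=1+P_1s.$$
At each depth $t=2,\dots,d-1$, pick one relay $i$ and set $\kappa_i=P_t/(q_i\xi)$, which is possible by (c). Set $\kappa_i=0$ at the other relays. The first two terms on the right of (4) now add up to $P$. Therefore
$$T_0=\frac1{\chi_{E_h}\,\chi_{F/E_h}} .$$

*Step 4: the limit.* We have $\det(I-sB)=\chi_{\mathbb R^n/U}\,\chi_{U/F}\,\chi_{F/E_h}\,\chi_{E_h}$. By Lemma 4 and (b),
$$
\lim_{\delta\to0}\ \lim_{\epsilon\to0}\ \det(I-z\widehat A)=\det(I-sB)\,\varphi\,T_0=\nu(z^2)\,\chi_{U/F}(z^2).
$$
The right side has no zero in $|z|\le1/r$. All the polynomials on the left have degree at most $Nn$. Choosing $\delta$ small, and then $\epsilon$ small, gives $\rho(\widehat A)<r$. ∎

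**Corollary 1.** Let $(A,C)$ be a generically observable structured pair in which every cyclic SCC of $G_A$ contains an odd cycle. Let $G_W$ be connected with two-way links. Suppose that the agents measuring a state reachable from a cycle of $G_A$ form a dominating set. Then, for almost all parameter values and every $r>0$, the NKE with output fusion has weights and constant local gains with $\rho(\widehat A)<r$.

*Proof.* If agent $j$ measures a state reachable from a cycle, some walk of length $n$ ends at that state. Hence $C_jA^n\ne0$ generically, which gives Assumption 2. Lemma 3 gives Assumption 3 for every $r$. Apply Theorem 1. ∎

**Remark 1.** The corollary needs no $S$-rank condition and no direct links from the Type-$\alpha$ agents of [1]. Those conditions concern the zero eigenvalues, which do not affect stability. If all diagonal entries of $A$ are free, as is typical after discretization, the odd-cycle condition is automatic and every sensor counts towards the dominating set.

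**Remark 2.** The weights must in general be designed together with the gains. Take two agents without output fusion, with $c_i=e_i^T$, $A=\mathrm{diag}(a_1,a_2)$ and $a_1,a_2\ge8$. Fix $w_{11}=w_{22}=3/4$. By (1), for any gains,
$$
\det(I-z\widehat A)=(1-t_1z+p_1z^2)(1-t_2z+p_2z^2)-\kappa z^2,\qquad t_i=\frac{3a_i}4+\frac{3p_i}{2a_i},
$$
for some reals $p_1,p_2,\kappa$. Stability requires $|p_1p_2|<1$, $|t_1+t_2|<4$ and $|t_1p_2+t_2p_1|<4$. By symmetry suppose $|p_1|<1$. Then $t_1>5$, so $t_2<0$ and $p_2<-32$. It follows that $|t_1p_2+t_2p_1|>31t_1-4$, a contradiction.

## VI. Sensor placement

We now show that Assumption 2 cannot be removed. Let agents $1,\dots,N$ form a two-way line, and let $A=\mathrm{diag}(a_1,a_2)$ with $a_1a_2\ne0$. Agent $1$ measures $x_1$, agent $N$ measures $x_2$, and the others have no sensor. We allow output fusion.

A tridiagonal matrix with nonzero off-diagonal entries is observable from either end. Hence $(W\otimes A,D_C)$ is observable for all positive weights. If $|a_1|\ne|a_2|$, Assumptions 1 and 3 also hold.

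**Theorem 2.** In this setting, suppose $m=\lfloor(N-4)/512\rfloor\ge1$. Every stochastic $W$ on the line and all constant local gains satisfy
$$\rho(\widehat A)\ \ge\ \min(|a_1|,|a_2|)\,(2N^2)^{-1/(2m)}.$$

*Proof.* Ordering the error by states gives
$$
\widehat A=\begin{bmatrix}a_1D_1W&a_2G_2W\\ a_1G_1W&a_2D_2W\end{bmatrix}.
$$
Here $D_1-I$ and $G_1$ are diagonal and supported on agents $\{1,2\}$, while $D_2-I$ and $G_2$ are diagonal and supported on $\{N-1,N\}$. By continuity, we may assume that all link weights are positive and that $D_1,D_2$ are invertible.

Let $t\le N-4$ be even. A closed walk that uses an off-diagonal block must use both, so its length is at least $2(N-3)$. Thus
$$
\operatorname{tr}\widehat A^t=a_1^t\operatorname{tr}(D_1W)^t+a_2^t\operatorname{tr}(D_2W)^t. \tag{5}
$$

The tridiagonal matrix $W$ is reversible with respect to its stationary distribution $\pi$. Choose $i$ with $\pi_i\geq1/N$. By symmetry, assume $i\ge(N+1)/2$. Since $t$ is even, the spectral decomposition of $W$ gives $(W^t)_{ii}\ge\pi_i$.

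Let $Z$ be the principal submatrix of $D_1W$ on agents $1,\dots,i-1$. A closed walk of length $t$ that visits $\{i,\dots,N\}$ avoids $\{1,2\}$, because $2(i-2)>t$. Its weight in $D_1W$ therefore equals its weight in $W$, which is nonnegative. Hence
$$
\operatorname{tr}(D_1W)^t\ge\operatorname{tr}Z^t+1/N. \tag{6}
$$

Each of $Z$ and $D_2W$ has at most two eigenvalues in the open upper half-plane, counted with multiplicity. Indeed, $D_2W$ is self-adjoint for the Hermitian form with matrix $\mathrm{diag}(\pi)D_2^{-1}$. The form vanishes on the spectral subspace for the upper half-plane, and it is positive definite on a subspace of codimension two. That spectral subspace therefore has dimension at most two. The same argument applies to $Z$.

Apply Dirichlet's simultaneous approximation theorem to the arguments of these at most four eigenvalues. It gives an integer $k$ with $1\le k\le4^4$ such that their $2mk$-th powers all have nonnegative real part. Take $t=2mk$, so that $t\le N-4$. Real eigenvalues have nonnegative $t$-th powers, so $\operatorname{tr}Z^t\ge0$ and $\operatorname{tr}(D_2W)^t\ge0$. By (5) and (6),
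$$2N\rho(\widehat A)^t\ge\operatorname{tr}\widehat A^t\ge|a_1|^t/N .$$
Since $t\geq2m$, the theorem follows. ∎

In particular, no design is stable once both $|a_i|$ are at least $(2N^2)^{1/(2m)}=1+O(\log N/N)$.

**Remark 3.** This bound is sharp up to a factor $O(\log N)$ in its excess over one. Lemma 4 does not use $c_i\ne0$, so it applies to this line. Take $h=1$, $d=N-1$, $b=e_1$ and $g_h=-(1,1)^T$, with zero gains at the interior agents. Then $\Delta=1-a_2^2s+\gamma s^d$, where $\gamma$ is free. For $\gamma=a_2^2-1$, the reversed polynomial is
$$(y-1)\big[y^{d-1}-(a_2^2-1)(y^{d-2}+\dots+1)\big].$$
If $1\le a_2^2<1+1/(N-2)$, the bracket has all its roots in the open unit disc and is positive at $y=1$. A slight increase of $\gamma$ moves the remaining root inside, so a stable design exists.

## VII. Illustrative example

Consider a line with agents $0,\dots,d$, where $d\ge3$, and let $A=\mathrm{diag}(4,2,\tfrac12)$. Agent $0$ measures $x_1$ and agent $d$ measures $x_2$. The system is then centrally detectable. Since $x_3$ is not measured, $\widehat A$ is block-triangular and contains the matrix of Theorem 2 as a diagonal block. For large $d$, no weights and constant gains are stabilizing.

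Now let every interior agent measure the stable state $x_3$, which is decoupled from $x_1$ and $x_2$. These sensors carry no information about the unstable states. Use the weights of Section V-B with hub $0$, no output fusion, and the gains
$$
g_0=-\big(\tfrac54,\,1,\,\delta^{-1}\big)^T,\qquad g_1=-(1-\delta)e_3,
$$
$$
g_j=\epsilon^{1-j}2^{j}e_1\quad(2\le j<d),\qquad g_d=\epsilon^{1-d}2^{-d}e_1 .
$$
In Lemma 4, we have $b=e_1$, $\kappa_j=8^j$ and $\kappa_d=2^d$. This gives $\Gamma=(1-\delta s/4)/(1-s/4)$ and
$$
(1-16s)\,T=1+4s+\frac{\sum_{j=2}^{d-1}(4s)^j}{1-\delta s/4}+\frac{(4s)^d}{1-4s}.
$$
The geometric sum telescopes, leaving
$$
\Delta=1-\frac{\delta s}{4}\big(1-16s^2+4^ds^d\big).
$$
If $\delta<4/(17+4^d)$, this polynomial has no zero in $|s|\le1$. The estimator is then stable for all sufficiently small $\epsilon$, whatever the length of the line.

The interior sensors let the agents return a signal from each depth, and these returns cancel the round-trip delay to the far end. A sensor that is redundant for detectability can thus be decisive for the existence of a local gain.

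## VIII. Conclusion

We have shown that scalar weights and constant local gains match the decay rates of a centralized observer under three assumptions. The network is connected with two-way links, every agent has access to a measurement of a nonzero mode, and $A^2$ is cyclic on the modes to be moved. For structures whose cyclic components contain odd cycles, the last assumption is generic. We have also shown that observability of the distributed system does not by itself guarantee a local gain, even when the weights are free.

Theorem 1 concerns existence and decay rate. Its gains grow exponentially with the depth of the tree, and we make no claim about noise amplification or robustness margins. We have not settled general strongly connected networks with one-way links, or systems with opposite unstable eigenvalues or several Jordan blocks for one unstable eigenvalue.
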